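# A Short Proof of the Generalization Bound for Weight-Normalized Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the generalization bound of Chen, Mo, Yang and Wang for $\ell_{p,q}$-normalized Residual Networks (ResNets) with bias. Each neuron receives a threshold, and only the expected excess over the thresholds is passed from layer to layer. The Rademacher estimate then follows from the elementary contraction lemma and one scalar inequality. The published statement needs three corrections, each shown necessary by a counterexample. With these corrections, we obtain the published constants for all $p,q$ if the activation is positively homogeneous, and for every Lipschitz activation if $p=1$. In the remaining case the argument loses a factor of order $\sqrt{\log\log d}$ in one term, where $d$ is the width.

## 1 Introduction

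Residual connections [He *et al.*, 2016] make very deep networks trainable, so a useful capacity bound for ResNets should grow slowly with depth. Classical layer peeling loses a factor of two per layer [Bartlett and Mendelson, 2002], [Neyshabur *et al.*, 2015]. Peeling inside an exponential moment reduces the loss to the square root of the depth [Golowich *et al.*, 2018]. This method has been extended to biases [Xu and Wang, 2018], path norms [Barron and Klusowski, 2019] and general architectures [Gonon *et al.*, 2024]. For ResNets with bias, [Chen *et al.*, 2019, Theorem 4.3] state an explicit bound of this kind for every $\ell_{p,q}$-norm.

How much of this machinery does that bound need? We show that peeling ordinary expectations is enough, once a threshold is subtracted from each neuron. The thresholds obey exactly the linear recursion in the theorem. The expected excess grows by a factor of five per block, but input thresholds of order $\sqrt{k}$ make it small enough to survive $k$ blocks.

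The contributions are the following.

1. We prove the bound, with its published constants, for positively homogeneous activations such as ReLU and all $p,q$, and for general Lipschitz activations when $p=1$.
2. We show that three corrections are needed. The activation must vanish at zero, the shortcut must be charged $\max(1,\rho)$ rather than $1$, and the two-sided inequality needs $\log(2/\delta)$.
3. For non-homogeneous activations with $p>1$, we prove the bound with $\log 2$ replaced by $\log(6\lceil\log_2 d\rceil+6)$. Here we fall short of the published claim, which we neither prove nor refute.

Section 2 fixes the notation, and Section 3 contains the whole Rademacher estimate. Section 4 gives the generalization bound, the counterexamples and the comparisons with earlier proofs. Section 5 treats general activations and networks without shortcuts.

## 2 Preliminary

Let $p,q\in[1,\infty]$ and $1/p+1/p^*=1$. The norm $\|\mathbf M\|_{p,q}$ is the $\ell_q$-norm of the vector of $\ell_p$-norms of the rows of $\mathbf M$. The input space is $\mathcal X=\{\mathbf x\in\mathbb R^{d_0}:\|\mathbf x\|_{p^*}\le1\}$. The activation $\sigma$ acts coordinatewise, is $\rho$-Lipschitz with $\rho>0$, and satisfies $\sigma(0)=0$. Sections 3 and 4.1 also assume:

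**(H)** Either $\sigma(at)=a\sigma(t)$ for all $a>0$ and $t\in\mathbb R$, or $p=1$.

**Definition 2.1.** *The class $\mathcal{RN}^{k,\mathbf d}_{p,q,\mathbf c}$.* For $k\ge1$, this class consists of the real functions $f=\sigma(\mathbf M_{k+1}(\mathbf h_k,1))$, where $\mathbf h_0=\mathbf x$ and

$$\mathbf h_i=\sigma\Big(\mathbf M_{i,2}\big(\sigma(\mathbf M_{i,1}(\mathbf h_{i-1},1)),1\big)+\mathbf I_i\mathbf h_{i-1}\Big).$$

Here $(\mathbf h,1)$ is $\mathbf h$ with a coordinate $1$ appended, so the last column of each matrix is its bias. The matrix $\mathbf M_{i,j}$ has $d_{i,j}$ rows and satisfies $\|\mathbf M_{i,j}\|_{p,q}\le c_{i,j}$. The single row $\mathbf M_{k+1}$ has $\ell_p$-norm at most $c_{k+1}$. The shortcut $\mathbf I_i$ is the identity, truncated or padded with zeros to match dimensions.

Put $\tau=\max(1,\rho)$ and

$$A_{i,j}=c_{i,j}\,d_{i,j}^{[\frac1{p^*}-\frac1q]_+},\qquad \alpha_i=\rho^2A_{i,1}A_{i,2},\qquad \beta_i=\rho A_{i,2},$$

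$$s_0=d_0^{1/p^*},\qquad s_i=(\alpha_i+\tau)s_{i-1}+\alpha_i+\beta_i,\qquad P_i=\prod_{j=1}^i(\alpha_j+\tau).$$

Let $C(p)=\min\{p^*-1,\,2\log(2d_0)\}$ and $v=\sqrt{C(p)}$. The quantity in the bound is

$$\mathcal B=\frac{c_{k+1}\rho}{\sqrt n}\Big(\sqrt{(6k+4)\log2}\;s_k+v\,s_0P_k\Big).\tag{1}$$

For $\rho\le1$, this is exactly the expression in [Chen *et al.*, 2019].

## 3 The Rademacher Complexity of $\mathcal{RN}^{k,\mathbf d}_{p,q,\mathbf c}$

Fix $\mathcal S=\{\mathbf x_1,\dots,\mathbf x_n\}\subset\mathcal X$ and independent uniform signs $\epsilon_1,\dots,\epsilon_n$. For a scalar or vector function $z$ on $\mathcal X$, write

$$X(z)=\frac1{\sqrt n}\sum_{l=1}^n\epsilon_l\,z(\mathbf x_l).$$

The empirical Rademacher complexity of a class $\mathcal F$ is $\hat{\mathfrak R}_{\mathcal S}(\mathcal F)=n^{-1/2}\,\mathbb E\sup_{f\in\mathcal F}X(f)$.

**Theorem 3.1.** *The Rademacher bound. Under (H), $\hat{\mathfrak R}_{\mathcal S}(\mathcal{RN}^{k,\mathbf d}_{p,q,\mathbf c})\le\mathcal B$.*

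A *layer* is a vector function $\mathbf z=(z_j)$ on $\mathcal X$ that depends on the admissible weights $\theta$. The proof attaches three numbers to each layer.

**Definition 3.2.** *Profile of a layer.* The layer $\mathbf z$ has profile $(w,s,\eta)$ if

$$X(z_j)\le a_j+b_jY\qquad\text{for all }\theta,\ j,\ \epsilon,$$

where:

- the thresholds $a_j\ge0$ and scales $b_j\ge0$ may depend on $\theta$ but not on $\epsilon$, and $\|\mathbf a\|_{p^*}\le w$, $\|\mathbf b\|_{p^*}\le s$;
- the excess $Y\ge0$ may depend on $\epsilon$ but not on $\theta$ or $j$, and $\mathbb EY\le\eta$.

Any entry of a profile may be increased. Applying the definition to both $\epsilon$ and $-\epsilon$ gives

$$\|X(\mathbf z)\|_{p^*}\le w+s\widetilde Y,\qquad \widetilde Y=Y(\epsilon)+Y(-\epsilon),\qquad\mathbb E\widetilde Y\le2\eta.\tag{2}$$

The first lemma is the standard contraction lemma in the form of [Meir and Zhang, 2003]. We include its proof.

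**Lemma 3.3.** *Contraction. If $\phi_1,\dots,\phi_n$ are 1-Lipschitz and $T\subset\mathbb R\times\mathbb R^n$ is nonempty, then*

$$\mathbb E\sup_{(o,\mathbf t)\in T}\Big(o+\sum_l\epsilon_l\phi_l(t_l)\Big)\le\mathbb E\sup_{(o,\mathbf t)\in T}\Big(o+\sum_l\epsilon_lt_l\Big).$$

*Proof.* Remove the $\phi_l$ one at a time. Fix all signs except $\epsilon_l$, and let $R$ collect the other terms. The average over $\epsilon_l$ is a supremum over pairs of points of $T$:

$$\tfrac12\sup\big(R+R'+\phi_l(t_l)-\phi_l(t_l')\big)\le\tfrac12\sup\big(R+R'+|t_l-t_l'|\big).$$

The two points can be exchanged, so the absolute value may be dropped. What remains is the same average without $\phi_l$. ∎

For $t>0$, let $\psi(t)=e^{-t^2/2}/(et)$. If $S=\sum_l\epsilon_lt_l$ has variance $\nu^2$, then

$$\mathbb E(S-m)_+\le\frac{\nu^2}{em}\,e^{-m^2/(2\nu^2)}\le\nu^{m^2+2}\,\psi(m)\qquad(m>0).\tag{3}$$

The first inequality follows from $y_+\le e^{\lambda y-1}/\lambda$ and $\mathbb Ee^{\lambda S}\le e^{\lambda^2\nu^2/2}$ with $\lambda=m/\nu^2$. The second follows from $\nu^{-2}\ge1+\log\nu^{-2}$. If $\nu=0$, the expectation is zero.

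**Lemma 3.4.** *The input layer. For every $t>0$, $\mathbf h_0$ has profile $\big(s_0(t+v),\,s_0,\,\psi(t)\big)$.*

*Proof.* Let $S_j$ be the $j$th coordinate of $X(\mathbf h_0)$. Its variance is $\nu_j^2=\frac1n\sum_lx_{lj}^2\le1$. Take $a_j=t+v$, $b_j=1$ and $Y=\sum_j(S_j-t-v)_+$. With $\mu=(t+v)^2+2$, inequality (3) gives

$$\mathbb EY\le\psi(t)\,e^{-v^2/2}\sum_j\nu_j^\mu.$$

If $v^2=2\log(2d_0)$, the sum is at most $d_0\le e^{v^2/2}$. If $v^2=p^*-1$, then $\mu\ge\max(2,p^*)$, and Jensen's inequality bounds the sum by $\frac1n\sum_l\|\mathbf x_l\|_\mu^\mu\le1$. ∎

**Lemma 3.5.** *Three rules. Let $\mathbf z$ have profile $(w,s,\eta)$.*

1. *If $\mathbf z'$ has profile $(w',s',\eta')$, then $\mathbf z+\mathbf z'$ has profile $(w+w',\,s+s',\,\eta+\eta')$.*
2. *Let $\mathbf M$ have $d$ rows and $\|\mathbf M\|_{p,q}\le c$, and put $A=c\,d^{[\frac1{p^*}-\frac1q]_+}$. If $\psi(u)\le\eta$, then $\mathbf M(\mathbf z,1)$ has profile $\big(A(w+u),\,A(s+1),\,2\eta\big)$.*
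3. *Under (H), $\sigma(\mathbf z)$ has profile $(\rho w,\,\rho s,\,\eta)$.*

*Proof.* For rule 1, add the thresholds, the scales and the excesses.

For rule 2, let $\mathbf m_j$ be the rows of $\mathbf M$, and put

$$Y'=\frac{s\widetilde Y+(|X(1)|-u)_+}{s+1}.$$

Then $\mathbb EY'\le2\eta$ by (2) and (3). Also

$$X\big(\mathbf m_j\cdot(\mathbf z,1)\big)\le\|\mathbf m_j\|_p\big(\|X(\mathbf z)\|_{p^*}+|X(1)|\big)\le\|\mathbf m_j\|_p\big(w+u+(s+1)Y'\big),$$

and the vector $(\|\mathbf m_j\|_p)_j$ has $\ell_{p^*}$-norm at most $A$.

For rule 3, note that when $p=1$ we may raise every $b_j$ to $s$. In both cases of (H), the 1-Lipschitz function $\phi(t)=\sigma(b_jt)/(\rho b_j)$ is then the same for all $(\theta,j)$ with $b_j>0$. Taking suprema over these pairs, put

$$Y'=\sup\big(X(\phi(z_j/b_j))-a_j/b_j\big)_+ .$$

Since $\phi(0)=0$, the positive part amounts to adding the point $(0,\mathbf 0)$ to the set $T$ in Lemma 3.3. Hence

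$$\mathbb EY'\le\mathbb E\sup\big(X(z_j/b_j)-a_j/b_j\big)_+\le\mathbb EY.$$

By construction, $X(\sigma(z_j))\le\rho a_j+\rho b_jY'$ when $b_j>0$. When $b_j=0$, maximizing over $\epsilon$ in Definition 3.2 gives $n^{-1/2}\sum_l|z_j(\mathbf x_l)|\le a_j$, so $X(\sigma(z_j))\le\rho a_j$. ∎

*Proof of Theorem 3.1.* Set $u=\sqrt{2\log(2\cdot5^k)}>2$ and $w_i=us_i+vs_0P_i$. Then

$$w_i=\tau w_{i-1}+\alpha_i(w_{i-1}+u)+\beta_iu.$$

We claim that for both $D=0$ and $D=1$, the layer $\mathbf h_i$ has profile

$$\big(w_i-D,\ \ s_i,\ \ \psi(u-D)+(5^i-1)\psi(u)\big).\tag{4}$$

The case $D=1$ saves one unit, which will pay for the output bias.

For $i=0$, apply Lemma 3.4 with $t=u-D$ and use $s_0\ge1$.

For $i\ge1$, start from the profile of $\mathbf h_{i-1}$ with $D=0$ and apply rules 2, 3 and 2. The residual branch gets the profile

$$\Big(\frac{\alpha_i(w_{i-1}+u)+\beta_iu}{\rho},\ \ \frac{\alpha_i(s_{i-1}+1)+\beta_i}{\rho},\ \ 4\cdot5^{i-1}\psi(u)\Big).$$

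The shortcut $\mathbf I_i\mathbf h_{i-1}$ inherits the profile of $\mathbf h_{i-1}$ for the given $D$. Add the two by rule 1 and apply rule 3. Since $\tau\ge\rho$ and $\tau\ge1$, this gives (4).

Let $\eta$ be the last entry of (4) for $i=k$ and $D=1$. Remove the output activation by Lemma 3.3, then use (2) and $\mathbb E|X(1)|\le1$:

$$\mathbb E\sup_fX(f)\le c_{k+1}\rho\big((w_k-1)+2\eta s_k+1\big)=c_{k+1}\rho\big((u+2\eta)s_k+vs_0P_k\big).$$

It remains to compare

$$u+2\eta=u+2\psi(u-1)+\frac{1-5^{-k}}{eu}\qquad\text{with}\qquad U=\sqrt{(6k+4)\log2}=\sqrt{2\log(4\cdot8^k)}.$$

For $k=1$, we have $u+2\eta<2.146+0.334+0.138<2.63<U$. For $k\ge2$, we have $u>2.79$, so $2\eta<0.22<u/10$. Also $1.1u\le U$, because $2^{1.21}<4$ and $5^{1.21}<8$. ∎

If the output layer is linear, the same proof gives (1) without the leading factor $\rho$.

## 4 The Generalization Bound for ResNets

Let $\mathcal S$ now consist of $n$ independent samples $(\mathbf x_l,y_l)$ from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Fix a loss $g$ with values in $[0,1]$ that is $\gamma$-Lipschitz in its first argument. The gap between the true and empirical risks is

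$$\Delta(f)=\mathbb E_{\mathcal D}\,g(f(\mathbf x),y)-\frac1n\sum_{l=1}^ng(f(\mathbf x_l),y_l).$$

### 4.1 Main Results

**Theorem 4.1.** *The generalization bound. Assume (H), and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\sup_{f\in\mathcal{RN}^{k,\mathbf d}_{p,q,\mathbf c}}\Delta(f)\le\sqrt{\frac{\log(1/\delta)}{2n}}+2\gamma c_{k+1}\rho\left(\sqrt{\frac{(6k+4)\log2}{n}}\,s_k+P_k\,d_0^{1/p^*}\sqrt{\frac{C(p)}n}\right).$$

*The same statement holds for $-\Delta$. It holds for $|\Delta|$ with $\log(2/\delta)$ in place of $\log(1/\delta)$.*

*Proof.* We use the textbook inequality [Mohri *et al.*, 2012, Theorem 3.1]. For any class $\mathcal G$ of $[0,1]$-valued functions, with probability at least $1-\delta$, every true mean exceeds the corresponding empirical mean by at most

$$2\,\mathbb E_{\mathcal S}\hat{\mathfrak R}_{\mathcal S}(\mathcal G)+\sqrt{\log(1/\delta)/(2n)}.$$

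For the loss class, Lemma 3.3 with $\phi_l=g(\cdot,y_l)/\gamma$ and Theorem 3.1 give $\hat{\mathfrak R}_{\mathcal S}(\mathcal G)\le\gamma\mathcal B$. Replacing $g$ by $1-g$ handles $-\Delta$, and a union bound handles $|\Delta|$. ∎

**Corollary 4.2.** *The width-free case. If $1/p+1/q\ge1$, then $A_{i,j}=c_{i,j}$, so the bound does not depend on the hidden widths.*

### 4.2 Necessity of the Corrections

All three examples take $n=1$ and $\delta=0.9$, so the published confidence term is below $1/4$.

**The two-sided inequality.** Let $y$ be uniform on $\{0,1\}$ and $g(t,y)=\min(1,|t-y|)$. The zero network has $|\Delta|=1/2$ on every sample. The published two-sided bound uses $\log(1/\delta)$ and is below $1/2$ when $c_{k+1}$ is small.

For the other two examples, suppose that two networks differ by $R>0$ at a point $\mathbf x_0$. Let $\mathbf x=\mathbf x_0$, let $y$ be uniform on their two values, and let $g(t,y)=\min(1,|t-y|/R)$. On every sample, one of the two networks has $\Delta=1/2$. A bound of the above form therefore forces $R\le8\mathcal B$. In both examples we use networks whose hidden matrices are zero.

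**The condition $\sigma(0)=0$.** Take $\sigma(t)=(1+t)/2$, $k=1$, $p=q=2$, all norm bounds equal to $1$, and $\mathbf x_0=\mathbf 0$. Every coordinate of $\mathbf h_1$ is $1/2$, so $R=\sqrt{d_{1,2}}/2$ is attained. But $\mathcal B$ does not depend on $d_{1,2}$.

**The factor $\tau$.** Take $\sigma(t)=\min(t,2t)$, all widths equal to $1$, $c_{i,j}=1/k$, $c_{k+1}=1$ and $\mathbf x_0=-1$. Then $\mathbf h_k=-2^k$, so $R=3\cdot2^k$ is attained. With $1$ in place of $\tau$, as published, $\mathcal B=O(\sqrt k)$.

### 4.3 Comparisons

The proof in [Chen *et al.*, 2019] is in a separate supplement, which we have not seen. The closest published argument is that of [Xu and Wang, 2018], for ReLU networks without shortcuts. It bounds the moment generating function of each layer by induction and separates each bias by Hölder's inequality with an optimized exponent. It builds on [Golowich *et al.*, 2018], whose dimension-free bound combines three tools: contraction inside a convex function [Ledoux and Talagrand, 1991, (4.20)], concentration of the norm of a Rademacher sum, and an estimate of the mean of that norm.

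The shortest earlier argument we know is that of [Barron and Klusowski, 2019]. It rescales a ReLU network by its path weights and peels an exponential moment. [Gonon *et al.*, 2024] extend this approach to architectures with shortcuts. Both bounds multiply the whole path norm by a factor of order $\sqrt{k+\log d_0}$. They do not give (1), where $\log d_0$ can be replaced by a constant depending only on $p$, and where the bias contribution $s_k-s_0P_k$ is not multiplied by $v$.

Section 3 obtains both features with fewer tools. It uses no exponential moment of a supremum, no contraction inside a general convex function, no concentration of a vector norm and no reparametrization of the network. Shortcuts and biases are handled by addition. Both values of $C(p)$ come from the scalar inequality (3).

Several ideas are borrowed. Offsetting the doublings with a sub-Gaussian tail is the idea of [Golowich *et al.*, 2018], whose peeling lemma allows any nonnegative increasing convex function. Giving each neuron its own scale comes from [Neyshabur *et al.*, 2015] and [Barron and Klusowski, 2019]. Bounding a maximum by a threshold plus expected excesses is classical [Lai and Robbins, 1976], and the same device underlies conditional value-at-risk [Rockafellar and Uryasev, 2000]. What we add is to carry neuron-dependent thresholds through the network as the offsets of Lemma 3.3.

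## 5 Parallel Extensions

### 5.1 General Lipschitz Activations

Hypothesis (H) was used only in rule 3. Without it, the functions $\sigma(b\,\cdot)/b$ vary with the scale $b$. We reduce to finitely many of them, as [Nakhleh and Nowak, 2026] also do. Only the scales need rounding, and the thresholds stay exact.

**Theorem 5.1.** *The bound without (H). Let $d$ be the largest hidden width. For every $\rho$-Lipschitz $\sigma$ with $\sigma(0)=0$, Theorems 3.1 and 4.1 hold with $(6k+4)\log2$ replaced by $(6k+4)\log(6\lceil\log_2d\rceil+6)$.*

*Proof.* Put $L=\lceil\log_2d\rceil$ and $\Lambda=3(L+1)$. In rule 3, round each $b_j$ up to the nearest of $s,s/2,\dots,s/2^L$. The new value is at most $2b_j+s/d$, so the new scale vector has norm at most $3s$.

Apply the proof of rule 3 separately to each of the $L+1$ values, and add the resulting excesses. Then divide the scales by $3$ and multiply the excess by $3$. This gives $\sigma(\mathbf z)$ the profile $(\rho w,\rho s,\Lambda\eta)$.

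A block now multiplies $\eta$ by at most $\Lambda(1+4\Lambda)\le5\Lambda^2$. Run the induction with $D=0$ and $u^2=2\log\big(2(5\Lambda^2)^k\big)$. Since $u>2.9$ and $s_k\ge1$,

$$\mathbb E\sup_fX(f)\le c_{k+1}\rho\Big(w_k+\frac{s_k}{eu}+1\Big)\le c_{k+1}\rho\big((u+1.13)s_k+vs_0P_k\big).$$

With $\ell=\log(2\Lambda)\ge\log6$, we have $u^2\le4.25k\ell+1.39$. Therefore

$$(u+1.13)^2\le1.4u^2+3.5\cdot1.13^2\le6k\ell+6.5\le(6k+4)\ell.$$

The proof of Theorem 4.1 is unchanged. ∎

Width-free bounds for general activations under Frobenius constraints are known by longer arguments. The bound of [Magen and Shamir, 2023] depends strongly on the depth, and that of [Shamir, 2026] has rate $n^{-1/4}$ up to logarithms. Neither gives (1).

### 5.2 Networks without Shortcuts

The same rules give the Rademacher estimate behind [Chen *et al.*, 2019, Theorem 5.4]. Let $\mathcal N$ consist of the real functions $\mathbf h_{k+1}$, where $\mathbf h_i=\sigma(\mathbf M_i(\mathbf h_{i-1},1))$, $\mathbf M_i$ has $d_i$ rows, and $\|\mathbf M_i\|_{p,q}\le c_i$. Put $\kappa_i=\rho c_id_i^{[\frac1{p^*}-\frac1q]_+}$, $s'_0=s_0$ and $s'_i=\kappa_i(s'_{i-1}+1)$.

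**Corollary 5.2.** *The bound without shortcuts. Under (H),*

$$\sqrt n\,\hat{\mathfrak R}_{\mathcal S}(\mathcal N)\le\sqrt{(2k+4)\log2}\;s'_{k+1}+vs_0\prod_{i=1}^{k+1}\kappa_i.$$

*Proof.* Take $u^2=(2k+2)\log2$. By Lemma 3.4 and rules 2 and 3, the output has profile

$$\Big(us'_{k+1}+vs_0\prod_i\kappa_i,\ \ s'_{k+1},\ \ 2^{k+1}\psi(u)\Big).$$

The last entry equals $1/(eu)$, and $(u+1/(eu))^2\le u^2+2\log2$. ∎

## 6 Conclusion

The ResNet bound follows from three rules for a threshold, a scale and an expected excess. A block multiplies the excess by $1+2\cdot2=5$, and the square root of the depth is the size of the threshold needed to offset $5^k$.

One question remains: can the width be removed from Theorem 5.1 while keeping the rate $\sqrt{k/n}$? In the present proof, rule 3 is the only obstacle.
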